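\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{exa}{Example}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\Tb}{\bar T}
\DeclareMathOperator{\supp}{supp}

\title{Rationalizable Discovery Need Not Lead to Equilibrium:\\ A Sharp Threshold and Two Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schipper (2017) states that every finite extensive-form game with unawareness has a rationalizable discovery process leading to a game with a rationalizable self-confirming equilibrium. We give a two-player counterexample and determine how much of the statement is true. Call a game regular if views of the awareness of others are formed by intersection and each player ends up aware of the play that occurred. Let the process use strategies surviving $k$ rounds of extensive-form rationalizability, and the equilibrium strategies surviving $m\ge1$ rounds. Existence holds for all regular games if and only if $k=0$, or $k=1$ and $m\le2$. In these cases every process with full support succeeds, and the equilibrium is confirmed at every order of the players' views. We then let players test their theories against observed frequencies, and consider equilibria whose conjectures match those frequencies. If a rejection raises the player's awareness, rationalizable play leads almost surely to a game with a rationalizable equilibrium of this kind, even without regularity. If it lowers her depth of reasoning instead, a regular game leads almost surely to one with an equilibrium at the depths retained.
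\end{abstract}

\section{Introduction}

When does repeated play of a game with unawareness come to rest? How sophisticated can players be if their play is to reveal enough for an equilibrium to exist? What should a player do when others keep behaving in a way that she can describe but cannot explain?

Schipper (2017) made the first question precise. After each play, the game is replaced by a discovered version that incorporates what the players have noticed. His Theorem~1 says that, from any finite game, some process of extensive-form rationalizable play reaches an absorbing game that has a self-confirming equilibrium in rationalizable strategies. This is also the main result of the journal version (Schipper, 2021), and Foo and Schipper (2026) cite it as established. Our definitions follow the 2017 text.

The theorem is false. An opponent may choose a familiar action for a reason of which a player is unaware. Seeing the action does not raise her awareness, but it contradicts the beliefs that rationalizability obliges her to hold. She can be surprised in this way forever. Section~\ref{s:ex} gives an example with two players and four terminal nodes.

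We therefore look for the strongest true statement of the same form. Say that a strategy has depth $k$ if it survives $k$ rounds of extensive-form rationalizability. Depth $0$ is no restriction, and depth $1$ is sequential rationality. Theorem~\ref{t:1} concerns \emph{regular} games, in which views of the awareness of others are formed by intersection and players end up aware of the play that occurred. It settles, for every $k$ and every $m\ge1$, whether a process of depth $k$ can always reach a game with an equilibrium of depth $m$:
\begin{center}
\begin{tabular}{c|cc}
 & $m=1,2$ & $3\le m\le\infty$\\ \hline
$k=0$ & yes & yes\\
$k=1$ & yes & no\\
$2\le k\le\infty$ & no & no
\end{tabular}
\end{center}
Schipper's statement is the case $k=m=\infty$. Where the answer is yes, we obtain more than existence. Every process with full support succeeds, and a suitable process needs a number of rounds linear in the number of players and in the height of the awareness lattice. Moreover, the constancy of awareness is commonly understood in the equilibrium. Schipper (2017, Section~3.3) suggests this last property as desirable and notes that his concept does not deliver it. Neither regularity condition can be dropped.

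Theorem~\ref{t:2} shows how to keep reasoning of all orders for as long as the evidence permits. Each player tests on finite samples whether her theory of the opponents explains what she observes. The equilibria here are those whose conjectures match observed frequencies. If a rejection makes a player enlarge her awareness, if only by one step, then rationalizable play leads almost surely to a game with a rationalizable equilibrium. This needs no regularity. In regular games she can instead give up one level of belief in rationality, so that awareness changes only through play. The equilibrium then has the depths that survive the tests.

We use the model of Heifetz, Meier, and Schipper (2013), and the concept of rationalizability that they adapt from Pearce (1984) and Battigalli (1997). Self-confirming equilibrium goes back to Battigalli (1987) and Fudenberg and Levine (1993). It is combined with rationalizability by Rubinstein and Wolinsky (1994), Battigalli and Guaitoli (1997), and Dekel, Fudenberg, and Levine (1999). Apart from Schipper's papers, the closest work concerns static games. Sasaki (2017) observes that the generalized Nash equilibria of Halpern and R\^ego (2014) can falsify beliefs, and characterizes those with stable belief hierarchies. Our commonly confirmed equilibrium is an extensive-form relative of his notion. Tada (2022) shows that myopic discovery converges to a set closed under rational behavior. Finding an equilibrium inside such a set, as our proofs do, is the argument of Basu and Weibull (1991). Theorem~\ref{t:2} borrows hypothesis testing from Foster and Young (2003). Its two responses to a rejection are suggested by inductive reasoning about unawareness (Grant and Quiggin, 2013) and by the best rationalization principle (Battigalli, 1996).

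Proofs are in the appendix.

\section{Simple Example}\label{s:ex}

\begin{exa}\label{e:1}
Player 1 either works on a job herself ($w$) or delegates it ($d$). If she delegates, player 2 either proceeds on his own ($o$) or engages her ($e$). If engaged, she either assists him ($a$) or bypasses him ($b$). All moves are observed. Let $\Tb$ be this tree, and let $T$ be the tree without $b$.

Player 2 is always aware of $\Tb$. Player 1 starts out aware of $T$. She becomes aware of $\Tb$ as soon as she comes into contact with the job, that is, after $w$ or $e$. At the nodes of $T$, the information sets of both players lie in $T$.
\begin{center}
\begin{tabular}{l|cccc}
play & $w$ & $do$ & $dea$ & $deb$\\ \hline
payoffs & $(1,3)$ & $(0,1)$ & $(2,2)$ & $(3,0)$\\
final awareness of player 1 & $\Tb$ & $T$ & $\Tb$ & $\Tb$
\end{tabular}
\end{center}
\end{exa}

Rationality requires player 2 to choose $e$ in $T$. It requires player 1, if she delegates and is engaged in $\Tb$, to choose $b$. One more round of reasoning determines everything else. Player 1, who reasons in $T$, expects $e$ and delegates. Player 2, who reasons in $\Tb$, expects $b$ and chooses $o$. The play is $do$, and nobody's awareness changes. So rationalizable play never leaves this game.

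The game has no rationalizable self-confirming equilibrium. Awareness must be constant in equilibrium, so the play must be $do$. Player 1's final belief must then be consistent with her observation of $o$. Schipper's definition also requires that belief to agree with player 2's equilibrium strategy in $T$, and this strategy is $e$.

The difficulty does not come from the wording of the definition. Suppose we only ask that player 1's conjecture predict what she sees. Then she expects $o$, and $w$ is strictly better than $d$. In this sense the game has no self-confirming equilibrium at all.

\section{Games with Unawareness}\label{s:model}

Let $I$ be a finite set of players and $\Tb$ a finite game tree, possibly with simultaneous moves. All players count as active at terminal nodes. The nodes at which $i$ is active are partitioned into \emph{cells}. A cell consists either of decision nodes at which $i$ has the same actions, or of terminal nodes at which she has the same payoff $u_i$. Different cells have different action names. We assume perfect recall: all nodes in a cell have the same \emph{record}, the sequence of $i$'s earlier cells and actions.

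A \emph{subtree} is obtained by choosing a node as root and a nonempty set of actions at each decision cell, and keeping the nodes reached from that root by those actions. Let $\TT$ be a family of subtrees that contains $\Tb$ and is a join-semilattice under inclusion. For each $T\in\TT$ and each cell $c$ of $i$ that meets $T$, an \emph{awareness level} $\alpha_i^T(c)\in\TT$ is given. It is contained in $T$ and meets $c$. For $T,T'\in\TT$ we require:
\begin{itemize}
\item[(A1)] $\alpha_i^T$ is nondecreasing along every path of $T$.
\item[(A2)] If $\alpha_i^T(c)\subseteq T'\subseteq T$, then $\alpha_i^{T'}(c)=\alpha_i^T(c)$.
\item[(A3)] If $T'\subseteq\alpha_i^T(c)$ and $T'$ meets $c$, then $\alpha_i^{T'}(c)=T'$.
\end{itemize}
These data form a \emph{game} $\Gamma$. At the nodes of $c$ in $T$, player $i$'s \emph{information set} is $(c,T')$ with $T'=\alpha_i^T(c)$. It stands for the copies in $T'$ of the nodes of $c$, and we say that it \emph{lies in} $T'$. We write $\alpha_i$ for $\alpha_i^{\Tb}$, and $\alpha_i(z)$ for its value at the cell of a terminal node $z$. Nature, if present, is a player with constant payoff, singleton cells and full awareness.

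This is the model of Schipper (2017), presented by means of one underlying information partition with perfect recall. Conditions (A2) and (A3) are his U4 and U5. His other axioms follow directly from the construction, from (A1), and from Lemma~\ref{l:recall} below.

\begin{defin}
A game is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] All trees contain the root of $\Tb$, the family $\TT$ is closed under intersection, and $\alpha_i^T(c)=T\cap\alpha_i(c)$.
\item[(R2)] $z\in\alpha_i(z)$ for every player $i$ and terminal node $z$.
\end{itemize}
\end{defin}

If the trees share a root and are totally ordered, (R1) follows from (A2) and (A3). Condition (R2) is the nondelusion property of Foo and Schipper (2026), imposed at terminal nodes. A player need not observe which play occurred, but she must be able to conceive of it. Example~\ref{e:1} is regular.

\subsection{Strategies}

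A strategy $s_i\in S_i$ chooses, at each decision information set $(c,T)$ of $i$, an action available at $c$ in $T$. In any tree, a player uses at each node the action chosen at her information set there. A profile $s$ thus determines in each tree $T$ a play with terminal node $\zeta^T(s)$. Let $U_i^T(s)=u_i(\zeta^T(s))$, extended linearly to random strategies. We omit the superscript when $T=\Tb$. A \emph{best reply in $T$} is a maximizer of $U_i^T$ over $S_i$.

\begin{lem}\label{l:recall}
Player $i$ passes through the same information sets, and takes the same actions, on the way to a node of $c$ in $T$ as on the way to a node of $c$ in $\alpha_i^T(c)$.
\end{lem}

For an information set $h=(c,T)$, let $S_i(h)$ be the set of strategies that take the actions leading to $h$. Let $S_{-i}(h)$ be the set of opposing profiles that allow some node of $c$ in $T$. The play in $T$ crosses $c$ exactly when $s\in S_i(h)\times S_{-i}(h)$. We call $h$ \emph{feasible} if this product is nonempty.

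Two random strategies are \emph{equivalent} if they reach each node of each tree with the same probability against every opposing profile. By Lemma~\ref{l:recall}, Kuhn's formula applies: choosing $a$ at $h$ with probability $\sigma_i(s_i(h)=a\mid S_i(h))$ gives a behavioral strategy equivalent to the mixed strategy $\sigma_i$. See also Foo and Schipper (2026). We pass freely between the two forms.

\subsection{Belief Systems}

A \emph{belief system} $\beta$ of $i$ assigns a belief $\beta(h)\in\Delta(S_{-i}(h))$ to each feasible $h$. It obeys Bayes' rule, where applicable, between successive information sets lying in the same tree.\footnote{Schipper places beliefs at $(c,T)$ on $T$-partial strategies. This gives the same rationalizable strategies. In one direction, project the beliefs. In the other, extend each partial strategy to a full strategy of the greatest possible depth.} It \emph{strongly believes} $X\subseteq S_{-i}$ if $\beta(h)(X)=1$ whenever $X$ meets $S_{-i}(h)$.

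A strategy $s_i$ is a \emph{sequential best reply} to $\beta$ if it maximizes $U_i^T(\cdot,\beta(h))$ over $S_i(h)$ at every feasible decision information set $h=(c,T)$ with $s_i\in S_i(h)$.

\subsection{Self-Confirming Equilibrium}

Given a behavioral profile $\pi$, a node, cell or information set is \emph{on the path} if it occurs on a play in $\Tb$ that has positive probability. We use two notions of equilibrium. The first is Definition~1 of Schipper (2017). The second is the usual requirement that conjectures reproduce the data.

\begin{defin}\label{d:sce}
Suppose that $\pi$ satisfies the following condition.
\begin{itemize}
\item[(0)] For each $i$, the function $\alpha_i$ has a single value $T_i$ on the path.
\end{itemize}
Then $\pi$ is a \emph{self-confirming equilibrium} if each $i$ has a belief system over opposing behavioral profiles such that:
\begin{itemize}
\item[(i)] $\pi_i$ is optimal at each of her information sets on the path.
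\item[(ii)] At each of her terminal information sets $h$ on the path, she is certain of the set of profiles that reach $h$ with positive probability and agree with $\pi_{-i}$ at the information sets that the opponents have, in $T_i$, at nodes on the path. She holds the same belief at all information sets preceding $h$.
\end{itemize}
It is a \emph{frequency-confirmed equilibrium} if each $\pi_i$ is a best reply in $T_i$ to a conjecture $\nu_i\in\Delta(S_{-i})$ such that $(\pi_i,\nu_i)$ in $T_i$ and $\pi$ in $\Tb$ induce the same distribution on $i$'s terminal cells.
\end{defin}

Both notions allow a player to expect that others will be surprised. The next one excludes this at every order.

\begin{defin}\label{d:cc}
A profile $\pi$ of a regular game is a \emph{commonly confirmed equilibrium} if there are a profile $\tau$, a distribution $p$ on plays, and a family $\TT^*\subseteq\TT$ containing $\Tb$ such that, for every $T\in\TT^*$ and every $i$:
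\begin{itemize}
\item[(a)] Both $\pi$ and $\tau$ induce $p$ in $T$.
\item[(b)] $\alpha_i^T$ has a single value $T'$ along the plays in $\supp p$, and $T'\in\TT^*$.
\item[(c)] Both $\pi_i$ and $\tau_i$ are best replies to $\tau_{-i}$ in $T'$.
\end{itemize}
\end{defin}

By (b), $\TT^*$ contains each player's view, her view of each opponent's view, and so on. In all these views the distribution of plays is the true one, nobody's awareness changes, and everyone optimizes against the common conjecture $\tau$.

\begin{prop}\label{p:both}
A commonly confirmed equilibrium is both self-confirming and frequency-confirmed.
\end{prop}

\section{Discovery Processes}

To \emph{raise $i$'s awareness by} $W\in\TT$ is to replace every $\alpha_i(c)$ with $\alpha_i(c)\vee W$. If no value changes, the game is left as it is. Otherwise the levels in the lower trees must be updated. In a regular game we use the formula in (R1), which preserves regularity. In other games we fix any update that satisfies (A1)--(A3). One such update sets $\alpha_i^T(c)=\alpha_i(c)$ if $\alpha_i(c)\subseteq T$, and $\alpha_i^T(c)=T$ otherwise.

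\begin{defin}
The \emph{discovered version} of $\Gamma$ after a profile $s$ is obtained by raising the awareness of each $i$ by $\alpha_i(\zeta(s))$. The profile is \emph{quiet} if the discovered version is $\Gamma$ itself.
\end{defin}

For totally ordered $\TT$ this is Definition~2 of Schipper (2017). That definition does not alter a level incomparable with the discovered tree, whereas we take the join in order to preserve (A1). The difference does not affect our counterexamples, where the relevant plays leave the game unchanged under both definitions.

If $s$ is quiet, then $\alpha_i(\zeta(s))\subseteq\alpha_i(c)$ for all cells $c$. So in a game with a quiet profile, each $\alpha_i$ has a least value, which we denote by $T_i$. By (A1), $\alpha_i$ equals $T_i$ along every quiet play.

A \emph{discovery process} assigns a mixed profile to each game with the given trees, cells and payoffs. In each round a pure profile is drawn, and the game is replaced by its discovered version. An absorbing game is called \emph{self-confirming}. Let $\ell$ be the largest number of strict inclusions in a chain of $\TT$. The first assertion below is Schipper's Proposition~2.

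\begin{prop}\label{p:bound}
Every discovery process reaches a self-confirming game almost surely. If the initial game is regular, it changes at most $|I|\ell$ times.
\end{prop}

\section{Rationalizable Discoveries}

Let $R_i^0=S_i$. Let $R_i^{k+1}$ be the set of sequential best replies to belief systems that strongly believe each of $R_{-i}^0,\dots,R_{-i}^k$. These sets decrease and are eventually constant. Their limit $R_i^\infty$ is the set of \emph{extensive-form rationalizable} strategies. We put $\infty+1=\infty$.

\begin{defin}
A profile has \emph{depth} $m$ if the strategy of each $i$ is equivalent to a mixture on $R_i^m$. A discovery process has \emph{depth} $k$ if, in every game, each $i$ uses a mixture on $R_i^k$. It has \emph{full support} if that mixture always has support $R_i^k$.
\end{defin}

Example~\ref{e:1} shows that a process of depth $2$ may discover too little. The next example shows that a process of depth $1$ may also discover too little if the equilibrium is to have depth $3$. It adds two hidden actions to the battle of the sexes with an outside option (van Damme, 1989).

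\begin{exa}\label{e:2}
Player 1 chooses Out, with payoffs $(2,2)$, or In. After In, she chooses $U$ or $D$ while player 2 chooses $L$ or $R$. The pair $UL$ yields $(3,1)$, and $DR$ yields $(1,3)$. After $DL$, player 1 chooses between $a_1$, yielding $(0,0)$, and $b_1$, yielding $(4,0)$. After $UR$, player 2 chooses between $a_2$, yielding $(0,0)$, and $b_2$, yielding $(0,4)$. All cells are singletons.

Besides $\Tb$ there are three trees: $T_1$ omits $b_2$, $T_2$ omits $b_1$, and $M=T_1\cap T_2$. The level $\alpha_i$ equals $T_i$, except that it equals $\Tb$ after the opponent's action $b_j$. The other levels are given by (R1). The game is regular.
\end{exa}

\begin{prop}\label{p:neg}
In Example~\ref{e:1}, every profile in $R^2$ is quiet, there is no self-confirming equilibrium of depth $1$, and there is no frequency-confirmed equilibrium. In Example~\ref{e:2}, every profile in $R^1$ is quiet, and there is no equilibrium of depth $3$ of either kind.
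\end{prop}

In both examples a player ignores evidence against her theory of the opponent. We now define a process in which she responds to it.

There are finitely many games with the given trees, cells and payoffs. Choose $N\ge1$ such that $R^N=R^\infty$ in all of them. A \emph{state} consists of a game and a level $\kappa_i\in\{0,\dots,N\}$ for each player. Player $i$'s theory is that the opponents play in $R_{-i}^{\kappa_i}$, and she accordingly plays in $Q_i=R_i^{\kappa_i+1}$. When the game has a quiet profile, let $D_i(\sigma_i)$ be the set of distributions on her terminal cells induced in $T_i$ by pairs $(\sigma_i,\nu)$ with $\nu\in\Delta(R_{-i}^{\kappa_i})$. These are the observations that her theory explains.

Fix $\delta\in(0,1)$. Choose $n_t$ so large that, for any distribution on terminal nodes, the empirical distribution of $n_t$ independent draws is within $1/t$ of it with probability at least $1-\delta2^{-t}$. Distances are in the $\ell^1$ norm.

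\begin{defin}
A \emph{testing process} starts with $\kappa_i=N$ for all $i$ and runs in epochs $t=1,2,\dots$. In epoch $t$ each player independently draws $\sigma_i$ uniformly from the simplex $\Delta(Q_i)$. The profile $\sigma$ is then played $n_t$ times independently.

If a profile that is not quiet is drawn, the epoch ends at once and the game is replaced by its discovered version. Each player whose awareness has risen resets her level to $N$.

Otherwise, player $i$ \emph{rejects} if the empirical distribution of her terminal cells is at distance more than $1/t$ from $D_i(\sigma_i)$. The process uses one of two responses throughout.
\begin{itemize}
\item \emph{Inquiry.} If $i$ rejects and $T_i\ne\Tb$, her awareness is raised by some tree strictly containing $T_i$. The tree is chosen by an arbitrary fixed rule.
\item \emph{Doubt.} If $i$ rejects and $\kappa_i>0$, she lowers $\kappa_i$ by one.
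\end{itemize}
\end{defin}

\section{Equilibrium}

Our first theorem identifies all pairs of depths for which Schipper's statement holds in regular games.

\begin{theo}\label{t:1}
Let $0\le k\le\infty$ and $1\le m\le\infty$.
\begin{itemize}
\item[(a)] Suppose that $k=0$, or that $k=1$ and $m\le2$. From any regular game, every full-support discovery process of depth $k$ leads almost surely to a self-confirming game that has a commonly confirmed equilibrium of depth $m$. Some process of depth $k$ reaches such a game within $|I|\ell$ rounds and plays this equilibrium from then on.
\item[(b)] In every other case there is a regular two-player game that no process of depth $k$ ever changes, and that has neither a self-confirming nor a frequency-confirmed equilibrium of depth $m$.
\end{itemize}
\end{theo}

Part (a) covers processes that play rationalizably with probability arbitrarily close to one. It fails if either regularity condition is dropped, even for $k=0$ and even for the weaker notions in Definition~\ref{d:sce}. The following two examples are simultaneous-move games in which every profile is quiet. In both, player 1 earns $1$ at $UL$ and $DR$, and $0$ otherwise.

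\begin{exa}[without (R2)]
Player 1 has actions $U,D$. Player 2 has actions $L,R,X$, which pay him $1,0,2$. He is fully aware and has singleton cells. Player 1 is always aware only of the tree $T$ without $X$. Her terminal cells are $\{UL\}$, $\{UR,UX\}$, $\{DL,DX\}$ and $\{DR\}$.

At depth $1$, player 2 chooses $X$ in $\Tb$ and $L$ in $T$. Player 1 earns $0$, while a best reply to any conjecture promises at least $1/2$. So no profile of depth $1$ is frequency-confirmed. None is self-confirming either: (ii) makes her certain of $L$, so she chooses $U$, and she then observes a cell that $L$ excludes.
\end{exa}

\begin{exa}[without (R1)]
Player 1 has actions $U,D,Y$. Player 2 has actions $L,R$, which pay him $0,1$. Cells are singletons. Let $\TT=\{T_1,T_2,\Tb\}$, where $T_1$ omits $Y$ and $T_2$ omits $R$. The level $\alpha_i$ is $T_i$ at nodes of $T_i$, and $\Tb$ elsewhere. Within $T_1$ and within $T_2$, both players are aware of the whole of that tree.

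At depth $2$, player 1 expects $R$, chooses $D$, and observes $L$. This violates (ii), and $D$ is not a best reply to the observed frequencies.
\end{exa}

Our second theorem shows that responding to rejected theories restores existence.

\begin{theo}\label{t:2}
Consider a testing process with inquiry that starts from any game, or a testing process with doubt that starts from a regular game. Almost surely the state is eventually constant, and in the final state:
\begin{itemize}
\item[(a)] every profile in $\prod_iR_i^{\kappa_i+1}$ is quiet;
\item[(b)] there is a frequency-confirmed equilibrium with strategies $\sigma_i\in\Delta(R_i^{\kappa_i+1})$ and conjectures $\nu_i\in\Delta(R_{-i}^{\kappa_i})$.
\end{itemize}
With probability at least $1-\delta$ every rejection is correct, in the sense that the true distribution of the rejecting player's terminal cells lies outside $D_i(\sigma_i)$.
\end{theo}

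Under inquiry the levels stay at $N$. Hence all strategies ever played, the equilibrium strategies, and the strategies conjectured in equilibrium are extensive-form rationalizable. Under doubt the game changes only by passing to discovered versions, and a player departs from rationalizability only after she has rejected it. As in Schipper's statement, the conclusion is that the limit game has an equilibrium. We do not claim that behavior in the testing process converges to it.

\appendix
\section{Proofs}

\subsection{Recall and Best Replies}

\begin{proof}[Proof of Lemma~\ref{l:recall}]
Let $T'=\alpha_i^T(c)$, and let $c'$ be a cell in the record of $c$. No path crosses a cell twice. Hence, within any subtree that meets $c$, the paths to $c$ cross $c'$ exactly when $c'$ meets that subtree. If $c'$ meets $T'$, it meets $T$. If $c'$ meets $T$, then (A1) gives $\alpha_i^T(c')\subseteq T'$. So $c'$ meets $T'$, and $\alpha_i^{T'}(c')=\alpha_i^T(c')$ by (A2). The actions are those in the record of $c$.
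\end{proof}

Call $T$ a \emph{base tree} for $i$ if $\alpha_i^T(c)=T$ for all her cells $c$ that meet $T$. In a game with a quiet profile, every tree $T\subseteq T_i$ is a base tree for $i$, by (A3).

\begin{lem}\label{l:br}
Fix $i$ and $0\le k\le\infty$.
\begin{itemize}
\item[(a)] For each tree $T$ there are beliefs and actions at $i$'s information sets lying in $T$ with the following properties. The beliefs obey Bayes' rule and strongly believe $R_{-i}^l$ for all $l\le k$. The actions form an optimal continuation from every feasible information set lying in $T$.
\item[(b)] For each $T$ in some family of base trees for $i$, let $b^T$ be a best reply in $T$ to some $\nu^T\in\Delta(R_{-i}^k)$. Then there is $r_i\in R_i^{k+1}$ such that $\zeta^T(r_i,s_{-i})=\zeta^T(b^T,s_{-i})$ for all these $T$ and all $s_{-i}\in\supp\nu^T$.
\end{itemize}
\end{lem}

\begin{proof}
The sets $R^k$ stabilize, so we may take $k$ finite. We use induction on $k$. Applying (a) in every tree gives an element of $R_i^{k+1}$, so we may assume that $R_{-i}^k$ is nonempty.

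(a) Take any $\nu\in\Delta(R_{-i}^k)$. List $\nu$ first, followed by the uniform distributions on $R_{-i}^k,\dots,R_{-i}^0$. At a feasible $h$, condition on $S_{-i}(h)$ the first measure in the list that gives this set positive probability. These beliefs obey Bayes' rule and have the required strong belief.

By (A1), the successors in $T$ of an information set lying in $T$ also lie in $T$. By perfect recall these information sets form a forest. Choose actions by backward induction on it. By Bayes' rule, the payoff at $h$ from an action and a continuation is an average of the payoffs at the next information sets, with weights that do not depend on the continuation. So the chosen continuations are optimal.

(b) In trees outside the family, use (a). In a tree $T$ of the family, use the beliefs from (a) with $\nu=\nu^T$. Let $r_i$ follow $b^T$ at each $h$ with $\nu^T(S_{-i}(h))>0$, and the actions from (a) elsewhere.

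Since $T$ is a base tree, $r_i$ and $b^T$ produce the same plays in $T$ against $\supp\nu^T$. So $r_i$ is a best reply to $\nu^T$. It is therefore optimal at each $h$ lying in $T$ with $r_i\in S_i(h)$ and $\nu^T(S_{-i}(h))>0$, since an improvement there would be an improvement overall. If $\nu^T(S_{-i}(h))=0$, the same is true at all successors of $h$, and $r_i$ follows the optimal continuation from (a). Hence $r_i\in R_i^{k+1}$.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{p:both}]
Part (b) of Definition~\ref{d:cc} with $T=\Tb$ gives condition (0), with $T_i\in\TT^*$. By part (a), $\pi$ and $\tau$ prescribe in $T_i$ the same mixed actions at all nodes that have positive probability under $p$. So $(\pi_i,\tau_{-i})$ induces $p$ in $T_i$. By part (c), $\pi$ is frequency-confirmed with conjectures $\tau_{-i}$.

Now let $i$ be certain of $\tau_{-i}$ at each information set that $\tau_{-i}$ reaches. At the other feasible information sets, let her be certain of a fixed completely mixed profile. This belief system satisfies (ii). It satisfies (i) because a best reply is optimal at each information set that is reached with positive probability.
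\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bound}]
Each change strictly increases some $\alpha_i(c)$ and decreases none, so there are finitely many changes. A game that is not absorbing is left with a fixed positive probability in each round. This proves the first assertion.

In a regular game, let $W_i^0$ be the least tree, and let $W_i^t$ be $i$'s awareness at the terminal node of round $t$. By induction, $W_i^t\supseteq W_i^{t-1}$, and her level at $c$ after round $t$ is the join of its initial value with $W_i^t$. So every change strictly increases some $W_i^t$. This happens at most $\ell$ times for each player.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:neg}]
\emph{Example~\ref{e:1}.} Every strategy in $R_2^1$ chooses $e$ in $T$. Some strategies in $R_1^1$ choose $d$, and all that do choose $b$ in $\Tb$. So $R_1^2$ chooses $d$, and $R_2^2$ chooses $o$ in $\Tb$. The play $do$ is quiet.

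Player 1's level at the root is $T$, so condition (0) forces the play $do$. Player 2's decision node is then on the path. At depth $1$, condition (ii) requires player 1 to be certain of strategies that choose $e$ in $T$ with probability one and yet reach $do$ in $T$. There are none. In a frequency-confirmed equilibrium, her conjecture must give probability one to $o$ in $T$. Then $d$ yields $0$ and $w$ yields $1$, a contradiction.

\emph{Example~\ref{e:2}.} In $T_1$, after In, the continuation $(D,b_1)$ yields $4$ against $L$ and $1$ against $R$, while $U$ yields $3$ and $0$. In $T_2$, the continuation $(R,b_2)$ yields $4$ against $U$ and $3$ against $D$, while $L$ yields $1$ and $0$. So a profile in $R^1$ produces either Out or $(\mathrm{In},DR)$. Both plays are quiet.

In $M$, choosing In and $D$ yields at most $1<2$, so no strategy in $R_1^1$ does so. Some strategy in $R_1^1$ chooses In and $U$ in $M$, by Lemma~\ref{l:br}(b) applied to the conjecture $L$. Strong belief therefore makes every strategy in $R_2^2$ choose $L$ in $M$. In the tree $T_1$, player 2's information set lies in $M$. So every strategy in $R_1^3$ expects $L$ and chooses In, $D$ and $b_1$ in $T_1$.

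Thus every profile of depth $3$ produces $(\mathrm{In},DR)$. Condition (ii) fails, because $L$ does not reach this terminal node. A conjecture that matches the frequencies is certain of $R$, and then Out is strictly better than In.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

Let the game be regular, and let $Q=\prod_jQ_j$ be a nonempty set of quiet profiles. Put
\[
M=\bigcap_jT_j,\qquad \TT^*=\{T\in\TT:T\supseteq M\}.
\]
By (R2) and the common root, the play of each $s\in Q$ lies in $M$. By (R1), along this play we have
\begin{equation}\label{eq:aw}
\alpha_j^T=T\cap T_j\in\TT^*\qquad\text{for all }T\in\TT^*.
\end{equation}
So part (b) of Definition~\ref{d:cc} holds for every distribution on these plays.

Let $s_j\in Q_j$ and $T\in\TT^*$. Say that $t_j\in S_j$ \emph{imitates $s_j$ in $T$} if it takes in $T$ the same action that $s_j$ takes in $\Tb$, at every cell crossed by the play of some $(s_j,s_{-j})\in Q$. We use three facts.
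\begin{itemize}
\item[(F1)] Imitation in $T$ is equivalent to imitation in $T\cap T_j$, and $s_j$ imitates itself in $T_j$. This follows from \eqref{eq:aw}.
\item[(F2)] Some strategy $\hat s_j$ imitates $s_j$ in all $T\in\TT^*$. Indeed, the required actions occur on plays in $M$, so they are available in each $T\cap T_j$.
\item[(F3)] If $s\in Q$ and each $t_j$ imitates $s_j$ in $T$, then $\zeta^T(t)=\zeta(s)$. This follows by induction along the play.
\end{itemize}

The next lemma says that, when rational play is quiet, nobody expects to gain by leaving the rational plays, whatever her opponents do elsewhere.

\begin{lem}\label{l:dev}
Suppose that all profiles in $Q=R^1$ are quiet. Let $M\subseteq T\subseteq T_i$ and $\nu\in\Delta(Q_{-i})$. Let $\nu'$ be obtained from $\nu$ by replacing each strategy with one that imitates it in $T$. Then
\[
\max_{t_i\in S_i}U_i^T(t_i,\nu')=\max_{s_i\in Q_i}U_i(s_i,\nu).
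\]
\end{lem}

\begin{proof}
The inequality $\ge$ follows from (F2) and (F3).

For the converse, associate with each strategy $t_j$ of each player a strategy $t_j^+$ that takes in $T_i$, at every cell meeting $T$, the action that $t_j$ takes in $T$. This is possible because $\alpha_j^T(c)\subseteq\alpha_j^{T_i}(c)$ by (R1). Then $\zeta^{T_i}(t^+)=\zeta^T(t)$, and $t_j^+$ imitates in $T_i$ whatever $t_j$ imitates in $T$. Let $\nu^+$ be the image of $\nu'$ under this map. The left side is at most $\max_{S_i}U_i^{T_i}(\cdot,\nu^+)$. By Lemma~\ref{l:br}(b) with $k=0$, this maximum is attained by some $s_i\in R_i^1=Q_i$. By (F1) and (F3) it equals $U_i(s_i,\nu)$.
\end{proof}

\begin{lem}\label{l:12}
If all profiles in $R^1$ of a regular game are quiet, the game has a commonly confirmed equilibrium of depth $2$.
\end{lem}

\begin{proof}
Let $Q=R^1$. The finite normal-form game with strategy sets $Q_i$ and payoffs $U_i$ has a perfect equilibrium $\sigma$ (Selten, 1975). This is a Nash equilibrium in which each pure strategy used is also a best reply to some completely mixed opposing profile. Let $p$ be the distribution of plays under $\sigma$ in $\Tb$. Let $\mathcal B_i$ be the family of trees $T$ with $M\subseteq T\subseteq T_i$. These are base trees for $i$.

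\emph{Step 1: rational imitations.} Fix $s_i\in\supp\sigma_i$. Choose $\nu$ with support $Q_{-i}$ such that $s_i$ maximizes $U_i(\cdot,\nu)$ over $Q_i$. Let $\hat\nu$ be the image of $\nu$ under the maps in (F2). By (F3) and Lemma~\ref{l:dev}, $\hat s_i$ is a best reply to $\hat\nu$ in every $T\in\mathcal B_i$. Lemma~\ref{l:br}(b) with $k=0$ gives $s_i^\circ\in R_i^1$ such that
\[
\zeta^T(s_i^\circ,\hat s_{-i})=\zeta^T(\hat s_i,\hat s_{-i})=\zeta(s_i,s_{-i})
\qquad\text{for all }T\in\mathcal B_i,\ s_{-i}\in Q_{-i}.
\]
So $s_i^\circ$ imitates $s_i$ in every $T\in\mathcal B_i$. By (F1), it does so in every $T\in\TT^*$.

\emph{Step 2: the common conjecture.} Let $\tau_i$ be the image of $\sigma_i$ under $s_i\mapsto s_i^\circ$. By (F3), $\tau$ induces $p$ in every $T\in\TT^*$. For $s_i\in\supp\sigma_i$ and $T\in\mathcal B_i$, we have
\[
U_i^T(s_i^\circ,\tau_{-i})=U_i(s_i,\sigma_{-i})=\max_{Q_i}U_i(\cdot,\sigma_{-i}).
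\]
By Lemma~\ref{l:dev}, $s_i^\circ$ is a best reply to $\tau_{-i}$ in $T$.

\emph{Step 3: depth $2$.} The conjecture $\tau_{-i}$ is supported on $R_{-i}^1$. So Lemma~\ref{l:br}(b) with $k=1$ gives $s_i^*\in R_i^2$ that produces the same plays as $s_i^\circ$ against $\supp\tau_{-i}$ in every $T\in\mathcal B_i$. In particular, $s_i^*$ is a best reply to $\tau_{-i}$ in these trees.

For $s\in\supp\sigma$, the strategy $s_i^*$ takes the actions of $s_i$ along the play of $s$ in every $T\in\mathcal B_i$. By \eqref{eq:aw} it does so in every $T\in\TT^*$. Hence $\zeta^T(s^*)=\zeta(s)$. Let $\pi_i$ be the image of $\sigma_i$ under $s_i\mapsto s_i^*$. Then $\pi$ has depth $2$, and $\pi,\tau,p,\TT^*$ satisfy Definition~\ref{d:cc}.
\end{proof}

\begin{lem}\label{l:0}
If all profiles of a regular game are quiet, the game has a commonly confirmed equilibrium of depth $\infty$.
\end{lem}

\begin{proof}
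Let $Q=S$. Suppose that a decision node $n$ lies on the play of some profile in $\Tb$. Each player $j$ active at $n$ has level $T_j$ there. Any combination of actions of which the active players are aware can be chosen at $n$, and the resulting play lies in $M$. So $j$ has the same actions at $n$ in $T_j$ as in $M$, and every successor of $n$ in $M$ again lies on the play of some profile. By induction this holds at every decision node of $M$. By \eqref{eq:aw}, in every $T\in\TT^*$ the players are aware, at nodes of $M$, of exactly their actions in $M$.

Let $G$ be the ordinary game on $M$, and let $P_i^k$ be its strategies of depth $k$. For $T\in\TT^*$, let $\rho^T(s_i)$ be the strategy of $G$ that $s_i$ induces in $T$. The play of $s$ in $T$ is the play of $\rho^T(s)$ in $G$, and $\rho^T(s_i)=\rho^{T\cap T_i}(s_i)$. We claim that, for every $k$ and $i$:
\begin{itemize}
\item[(1)] $\rho^T(R_i^k)\subseteq P_i^k$ for all $T\in\TT^*$.
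\item[(2)] Each $q\in P_i^k$ has a \emph{lift} $\tilde q\in R_i^k$ with $\rho^T(\tilde q)=q$ for all $T\in\TT^*$.
\end{itemize}
Both are clear for $k=0$. Assume them up to $k$, and let $M\subseteq T\subseteq T_i$. The feasible information sets of $i$ lying in $T$ are the $(c,T)$ for which $c$ meets $M$. Each $S_{-i}(c,T)$ is the preimage under $\rho^T$ of the corresponding set in $G$. Also $\rho^T(R_{-i}^l)=P_{-i}^l$ for $l\le k$. So $\rho^T$ carries beliefs that justify $s_i\in R_i^{k+1}$ to beliefs that justify $\rho^T(s_i)\in P_i^{k+1}$. This proves (1) for $k+1$.

Conversely, take beliefs that justify $q\in P_i^{k+1}$. Replace each opposing strategy by its lift at the largest depth $l\le k$ that it has. In each $T$ with $M\subseteq T\subseteq T_i$, the resulting beliefs obey Bayes' rule, strongly believe $R_{-i}^0,\dots,R_{-i}^k$, and justify the actions of $q$. Use these beliefs and actions in those trees, and Lemma~\ref{l:br}(a) in all others. This gives the lift required in (2). The claim extends to $k=\infty$ because the sets stabilize.

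Take a Nash equilibrium of $G$ restricted to $P^\infty$. By Lemma~\ref{l:br}(b) applied to $G$, the set $P_i^\infty$ contains a best reply to every conjecture on $P_{-i}^\infty$. So we have a Nash equilibrium of $G$. Its lift serves as both $\pi$ and $\tau$ in Definition~\ref{d:cc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
(a) By Proposition~\ref{p:bound}, a full-support process of depth $k$ almost surely reaches a regular game in which all profiles in $R^k$ are quiet. Apply Lemma~\ref{l:0} if $k=0$, and Lemma~\ref{l:12} if $k=1$.

For the last assertion, play a profile in $R^k$ that is not quiet whenever one exists. Otherwise play the equilibrium given by the relevant lemma, which is supported on $R^k$. Proposition~\ref{p:bound} gives the bound.

(b) If $k\ge2$, use Example~\ref{e:1}. If $k=1$ and $m\ge3$, use Example~\ref{e:2}. Since the sets $R^k$ decrease, the claim follows from Proposition~\ref{p:neg}.
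\end{proof}

\subsection{Proof of Theorem~\ref{t:2}}

Let $q_i(\sigma)$ be the distribution of $i$'s terminal cells under $\sigma$ in $\Tb$. Call a state \emph{stable} if all profiles in $Q=\prod_jR_j^{\kappa_j+1}$ are quiet, and $q_i(\sigma)\in D_i(\sigma_i)$ for all $i$ and all $\sigma\in\prod_j\Delta(Q_j)$.

\begin{lem}\label{l:stable}
A stable state has a frequency-confirmed equilibrium with $\sigma_i\in\Delta(Q_i)$ and $\nu_i\in\Delta(R_{-i}^{\kappa_i})$.
\end{lem}

\begin{proof}
Fix $i$ and $s_{-i}\in Q_{-i}$, and let $\lambda$ be uniform on $Q_i$. Stability gives $\phi_i(s_{-i})\in\Delta(R_{-i}^{\kappa_i})$ such that $(\lambda,\phi_i(s_{-i}))$ in $T_i$ and $(\lambda,s_{-i})$ in $\Tb$ give each terminal cell $c$ of $i$ the same probability.

We claim that this remains true when $\lambda$ is replaced by any $s_i\in Q_i$. If the common probability of $c$ is zero, this is clear. Otherwise $c$ ends a quiet play, so $h=(c,T_i)$ is $i$'s information set at $c$ in $\Tb$. By Lemma~\ref{l:recall}, in both trees the probability of $c$ is the probability that $i$'s strategy lies in $S_i(h)$, times a factor that does not depend on her strategy. Since $\lambda(S_i(h))>0$, the two factors are equal. This proves the claim.

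Extend $\phi_i$ linearly. Payoffs are constant on terminal cells, so
\[
U_i^{T_i}(s_i,\phi_i(\sigma_{-i}))=U_i(s_i,\sigma_{-i})\qquad\text{for all }s_i\in Q_i,\ \sigma_{-i}\in\Delta(Q_{-i}).
\]
Let $\sigma$ be a Nash equilibrium of the game with strategy sets $Q_i$ and payoffs $U_i$. Put $\nu_i=\phi_i(\sigma_{-i})$. This conjecture reproduces $q_i(\sigma)$, and $\sigma_i$ maximizes $U_i^{T_i}(\cdot,\nu_i)$ over $\Delta(Q_i)$. By Lemma~\ref{l:br}(b), $Q_i$ contains a best reply to $\nu_i$ in the base tree $T_i$. So $\sigma_i$ is a best reply. Condition (0) holds because all profiles in $Q$ are quiet.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
The game changes finitely often, since awareness only increases. Between changes of the game, the levels $\kappa_i$ can only fall. So the state is eventually constant. There are finitely many states. By Lemma~\ref{l:stable}, it suffices to show that an unstable state is left, in every sufficiently late epoch, with conditional probability bounded away from zero.

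If some profile in $Q$ is not quiet, it is drawn in the first round of each epoch with a fixed positive probability, and the game changes.

Otherwise there are $i$ and $\sigma$ with $q_i(\sigma)\notin D_i(\sigma_i)$. We first check that a rejection by $i$ changes the state.
\begin{itemize}
\item Under inquiry all levels equal $N$, so $Q_{-i}=R_{-i}^{\kappa_i}$. If $T_i$ were $\Tb$, the conjecture $\sigma_{-i}$ would explain $q_i(\sigma)$. Hence $T_i\ne\Tb$, and a rejection raises her awareness.
\item Under doubt the game is regular. If $\kappa_i$ were $0$, the image of $\sigma_{-i}$ under the maps in (F2) would explain $q_i(\sigma)$, by (F1) and (F3). Hence $\kappa_i>0$, and a rejection lowers her level.
\end{itemize}
The distance from $q_i(\sigma)$ to $D_i(\sigma_i)$ is continuous in $\sigma$, being a minimum of a continuous function over the compact set $\Delta(R_{-i}^{\kappa_i})$. So it exceeds some $\eta>0$ on a nonempty relatively open set $O$ of mixed profiles. In each epoch, $\sigma$ falls in $O$ with a fixed positive probability.

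Think of the $n_t$ draws of epoch $t$ as made in advance. Call the epoch \emph{accurate} if the empirical distribution of their terminal nodes is within $1/t$ of the true one. Given the past and $\sigma$, this has probability at least $1-\delta2^{-t}\ge1/2$. If $t\ge2/\eta$, the epoch is accurate and $\sigma\in O$, then player $i$ rejects. This gives the required lower bound.

Finally, with probability at least $1-\delta$ all epochs are accurate. In an accurate epoch, a player with $q_i(\sigma)\in D_i(\sigma_i)$ does not reject.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Basu, K. and J. W. Weibull (1991). Strategy subsets closed under rational behavior. \emph{Economics Letters} 36, 141--146.
\item Battigalli, P. (1987). Comportamento razionale ed equilibrio nei giochi e nelle situazioni sociali. Thesis, Universit\`a Bocconi.
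\item Battigalli, P. (1996). Strategic rationality orderings and the best rationalization principle. \emph{Games and Economic Behavior} 13, 178--200.
\item Battigalli, P. (1997). On rationalizability in extensive games. \emph{Journal of Economic Theory} 74, 40--61.
\item Battigalli, P. and D. Guaitoli (1997). Conjectural equilibria and rationalizability in a game with incomplete information. In \emph{Decisions, Games and Markets}, Kluwer.
\item Dekel, E., D. Fudenberg, and D. K. Levine (1999). Payoff information and self-confirming equilibrium. \emph{Journal of Economic Theory} 89, 165--185.
\item Foo, K. V. and B. C. Schipper (2026). Kuhn's theorem for games of the extensive form with unawareness. arXiv:2503.03788, version of April 2026.
\item Foster, D. P. and H. P. Young (2003). Learning, hypothesis testing, and Nash equilibrium. \emph{Games and Economic Behavior} 45, 73--96.
\item Fudenberg, D. and D. K. Levine (1993). Self-confirming equilibrium. \emph{Econometrica} 61, 523--545.
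\item Grant, S. and J. Quiggin (2013). Inductive reasoning about unawareness. \emph{Economic Theory} 54, 717--755.
\item Halpern, J. Y. and L. C. R\^ego (2014). Extensive games with possibly unaware players. \emph{Mathematical Social Sciences} 70, 42--58.
\item Heifetz, A., M. Meier, and B. C. Schipper (2013). Dynamic unawareness and rationalizable behavior. \emph{Games and Economic Behavior} 81, 50--68.
\item Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52, 1029--1050.
\item Rubinstein, A. and A. Wolinsky (1994). Rationalizable conjectural equilibrium: Between Nash and rationalizability. \emph{Games and Economic Behavior} 6, 299--311.
\item Sasaki, Y. (2017). Generalized Nash equilibrium with stable belief hierarchies in static games with unawareness. \emph{Annals of Operations Research} 256, 271--284.
\item Schipper, B. C. (2017). Self-confirming games: Unawareness, discovery, and equilibrium. \emph{TARK 2017}, EPTCS 251, 470--488. arXiv:1707.08761.
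\item Schipper, B. C. (2021). Discovery and equilibrium in games with unawareness. \emph{Journal of Economic Theory} 198, 105365.
\item Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory} 4, 25--55.
\item Tada, Y. (2022). Unawareness of actions and myopic discovery process in simultaneous-move games with unawareness. Discussion Paper 370, Institute of Economic Research, Chuo University.
\item van Damme, E. (1989). Stable equilibria and forward induction. \emph{Journal of Economic Theory} 48, 476--496.
\end{list}

\end{document}
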